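\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\A}{\mathcal{A}}
\newcommand{\BV}{\mathit{BV}}
\newcommand{\trace}{\mathrm{tr}}
\newcommand{\fil}{\mathrm{fill}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Tc}{T^{\bullet}}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1.}}
\allowdisplaybreaks

\begin{document}

\title{On Eliminating Renaming from Timed Regular Expressions under Observable Resets or Bounded Variability}
\author{Claude}
\date{Autonomous unpublished manuscript}
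\maketitle

\begin{abstract}
The Kleene theorem for timed automata extends timed regular expressions with conjunction and renaming. Renaming introduces labels that occur in no observed behavior, which is an obstacle to synthesis, and Herrmann proved that it cannot be removed in general. In this paper, we show that conjunction alone suffices for two broad classes of nondeterministic timed automata without silent transitions. The first consists of the automata whose clock resets are determined by the untimed input read so far, and contains all event-recording automata. The second consists of the automata whose languages have bounded variability, i.e., a bounded number of events per time unit. For the second class, we prove that two nested levels of conjunction are enough and that one level is not, and we also eliminate renaming over infinite words. As a consequence, given a bound on the time constants, minimal synthesis with conjunction identifies every target in either class from finitely many examples. The translations are effective, but the expressions they produce are very large.
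\end{abstract}

\begin{IEEEkeywords}
Timed regular expressions, Kleene theorem, Renaming, Event-recording automata, Synthesis
\end{IEEEkeywords}

\section{Introduction}\label{sc:intro}

Asarin, Caspi and Maler~\cite{ACM97,ACM02} obtained timed regular expressions (TRE) by adding one operator to regular expressions, a restriction on the duration of a factor. To reach the full power of timed automata (TA)~\cite{AD94}, they used two more: conjunction and renaming. Their translation gives each transition its own label, splits the automaton into one-clock automata, translates these, and takes the conjunction. The new labels force all conjuncts to follow the same run, and a final renaming erases them. Herrmann~\cite{Her99} confirmed their conjecture that some TA languages cannot be expressed without renaming.

This matters wherever expressions are applied to recorded behaviors, as in timed pattern matching~\cite{UFAM14} and in learning. Wang, An, Zhan, Zhang and Zhang~\cite{WAZ25} synthesize TREs from positive and negative examples, with real-time scheduling as their motivation. They leave out both conjunction and renaming, and observe that the latter is hard to infer from behaviors. They close by asking which timed automata, and which scheduling models, their expressions can describe. Ho, Krishna and Madnani~\cite{HKM26} separate samples that are out of reach of these expressions by moving to a temporal logic.

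The two missing operators are of a different nature. Conjunction is one more node in a syntax tree, whereas renaming calls for a hidden alphabet. It is therefore natural to ask how much can be expressed with conjunction and without renaming.

Later Kleene theorems avoid this question by changing the formalism. Bouyer and Petit~\cite{BP02} attach clock values to words. Asarin and Dima~\cite{AD02} allow colored brackets that may cross. For event-clock automata, Dima~\cite{Dima99} uses a partial concatenation of modified state sequences. For register automata, Pi\'orkowski~\cite{Pio26} lets concatenated factors share an interface. Each of these devices carries information across a concatenation. For the original operators, to our knowledge, it was not known whether renaming is needed even for event-recording automata~\cite{AFH99}, a standard model in timed learning~\cite{GJL10}, or for languages of bounded variability~\cite{Wilke94}.

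\myparagraph{Contributions} We show that it is needed for neither. All automata below may be nondeterministic and have any number of clocks; they have no silent transitions.
\begin{itemize}
\item Every TA language of bounded variability has a renaming-free expression in which conjunctions are nested at most two deep (Theorem~\ref{thm:bv}). Renaming can also be eliminated for timed B\"uchi automata on infinite words of bounded variability (Theorem~\ref{thm:inf}).
\item If the resets of a TA are determined by its untimed input through a finite automaton, then its language of finite words and the complement both have renaming-free expressions, whatever the variability (Theorem~\ref{thm:obs}). So renaming never has to hide locations or guards, only resets.
\item One level of conjunction is not enough, even for a deterministic event-recording automaton with two clocks and bounded variability (Theorem~\ref{thm:lower}).
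\item For targets in either class with a known bound on the constants, minimal synthesis with conjunction has finite characteristic samples and a PAC bound (Corollary~\ref{cor:syn}). This covers the scheduling automaton of~\cite{WAZ25}.
\end{itemize}

One of our tools is an affine correction that hides one factor of a product. This device is used in a recent preprint on generalized star height~\cite{OAI26}, and we claim no novelty for it. We prove the form that we need as Lemma~\ref{lem:affine}.

\myparagraph{Outline} Section~\ref{sc:example} gives an example, Section~\ref{sc:prelim} fixes notation, and Section~\ref{sc:problem} states the problems. Section~\ref{sc:sieves} develops a decomposition of regular languages, which Section~\ref{sc:elim} uses to eliminate renaming. Section~\ref{sc:lower} gives the lower bound, Section~\ref{sc:syn} returns to synthesis, and Section~\ref{sc:concl} concludes. All proofs are in the appendix.

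\section{Illustrative Example}\label{sc:example}

Two tasks release jobs in turn, and each job overlaps the next. Let $a_i$ be a release and $b_i$ a completion of task $i$. A behavior with $2m$ jobs, $m\ge1$, has the event sequence
\begin{equation}\label{eq:pipe}
a_1a_2\,(b_1a_1b_2a_2)^{m-1}\,b_1b_2 .
\end{equation}
Let $s_i$ and $f_i$ be the times of the $i$-th release and the $i$-th completion. Job $i$ is \emph{late} if $f_i-s_i>2$. Jobs $2j-1$ and $2j$ form the $j$-th \emph{pair}, which is \emph{unbalanced} if exactly one of them is late. Let $L_{\mathrm{pipe}}$ contain the behaviors in which $s_{i+1}-s_i\ge1$ for all $i<2m$ and the number of unbalanced pairs is divisible by $3$. A deterministic TA accepts it with two clocks, one reset by $a_1$ and the other by $a_2$.

One conjunction can inspect one pair. For a pair other than the first and the last,
\[
\big(\tr{\underline{b_2}\,\underline{a_2}\,\underline{b_1}}_{(2,\infty)}\,\underline{a_1}\,\underline{b_2}\big)\wedge
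\big(\underline{b_2}\,\underline{a_2}\,\tr{\underline{b_1}\,\underline{a_1}\,\underline{b_2}}_{[0,2]}\big)
\]
says that its first job is late and its second is not. We cannot simply iterate such expressions, because some job is running at every point where we might cut. However, one expression can count the unbalanced pairs with odd $j$, another can count those with even $j$, and a second level of conjunction can combine the counts.

This works because addition is commutative. If each job instead updates the mode of a controller, and the updates do not commute, an expression that skips one job seems to lose the mode for good. Section~\ref{sc:sieves} shows that two expressions still suffice, provided that the places they skip may depend on the input.

\section{Preliminaries}\label{sc:prelim}

Fix a finite nonempty alphabet $\Sigma$. A \emph{timed word} is a sequence $\omega=(\sigma_1,t_1)\cdots(\sigma_n,t_n)$ of events, where $\sigma_j\in\Sigma$ occurs after the delay $t_j\in\mathbb{R}_{\ge0}$. Its \emph{duration} is $\sum_j t_j$, and $\mu(\omega)=\sigma_1\cdots\sigma_n$. For $j\in\mathbb{N}\cup\{\infty\}$, we write $\omega_{\le j}$, $\omega_{<j}$ and $\omega_{>j}$ for the words formed by the events with index $\le j$, $<j$ and $>j$. Words are finite except in Section~\ref{sc:inf}.

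\begin{definition}[Expressions]
\emph{Conjunctive timed regular expressions} (cTRE) are given by
\[
\varphi:=\varepsilon\mid\underline{\sigma}\mid\tr{\varphi}_I\mid\varphi\cdot\varphi\mid\varphi\vee\varphi\mid\varphi^*\mid\varphi\wedge\cdots\wedge\varphi ,
\]
where $\sigma\in\Sigma$ and $I$ is an interval with endpoints in $\mathbb{N}\cup\{\infty\}$. The finite endpoints are the \emph{constants}. We have $\sem{\varepsilon}=\{\varepsilon\}$ and $\sem{\underline{\sigma}}=\{(\sigma,t):t\ge0\}$, and $\sem{\tr{\varphi}_I}$ consists of the words of $\sem{\varphi}$ with duration in $I$. The remaining operators are concatenation, union, star and intersection. The \emph{depth} is the largest number of $\wedge$-nodes on a branch of the syntax tree. A \emph{TRE} is a cTRE of depth $0$.
\end{definition}

There is neither renaming nor complement. The empty language is denoted by $\tr{\tr{\underline{\sigma}}_{[0,0]}}_{[1,1]}$. For $\Sigma'\subseteq\Sigma$, we abbreviate $\bigvee_{\sigma\in\Sigma'}\underline{\sigma}$ by $\underline{\Sigma'}$. We use Kleene's theorem in the following form. If the edges of a finite graph are labeled by expressions, then the union of the languages along all paths between two vertices has an expression built from the labels by $\cdot$, $\vee$ and $^*$.

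A \emph{timed automaton} $\A$ has finitely many locations, some initial and some accepting, a finite set $X$ of clocks, and finitely many edges. An edge carries a letter, a guard and a set of clocks to reset. A guard is a conjunction of comparisons of a clock with a natural number. Clocks start at $0$. To read $(\sigma,t)$, the automaton adds $t$ to all clocks, takes a $\sigma$-edge whose guard holds, and performs its resets. Its language is $L(\A)$. Every cTRE denotes a TA language~\cite{ACM02}.

Throughout, $M\ge1$ is an integer bound on the constants of $\A$. The \emph{classes} are the intervals
\[
[0,0],\ (0,1),\ [1,1],\ \dots,\ [M,M],\ (M,\infty),
\]
numbered $0,\dots,2M+1$. The classes of the clock values decide every guard.

\begin{definition}[Bounded variability]
A timed word is \emph{$k$-bounded} if any $k$ consecutive delays sum to at least $1$. The set of such words is $\BV_k$. A language has \emph{bounded variability} if it is contained in $\BV_k$ for some $k\ge1$.
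\end{definition}

\begin{definition}[Observable resets]\label{def:obs}
A TA has \emph{observable resets} if there are a complete deterministic finite automaton $\mathcal{D}$ over $\Sigma$ and a map $\rho$ such that, in every run, step $j$ resets exactly the clocks in $\rho(d,\sigma_j)$, where $d$ is the state of $\mathcal{D}$ after $\sigma_1\cdots\sigma_{j-1}$.
\end{definition}

Event-recording automata have observable resets, with a one-state $\mathcal{D}$. The definition does not restrict how locations depend on time or on nondeterministic choices.

\section{Problem Formulation}\label{sc:problem}

\subsection{Problem Statements}

\begin{problem}[Renaming elimination]\label{prob:elim}
Given a TA $\A$ over $\Sigma$, find a cTRE $\varphi$ over the same alphabet with $\sem{\varphi}=L(\A)$.
\end{problem}

Some hypothesis on $\A$ is necessary. Herrmann's language~\cite{Her99,ACM02} consists of the words over one letter with
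\[
t_1+\dots+t_j=t_j+\dots+t_n=1\quad\text{for some }1<j<n,
\]
and no cTRE denotes it. Its variability is unbounded, and its natural automaton resets one clock at a guessed event.

\begin{problem}[Minimal depth]\label{prob:depth}
For a class of automata on which Problem~\ref{prob:elim} is solvable, determine the depth that is needed.
\end{problem}

\subsection{Differences from the untimed Kleene theorem}

\myparagraph{Concatenation forgets clocks} In $\varphi\cdot\psi$, the second factor cannot measure the time since an event inside the first. The structure of an expression can carry a finite state across the cut, but the next state may depend on exactly such a measurement.

\myparagraph{Conjuncts do not communicate} Another conjunct can make the missing measurement by cutting elsewhere. Without hidden labels, it cannot report the result to the first conjunct, and there may be unboundedly many such results.

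\section{Decomposing Regular Languages}\label{sc:sieves}

We first describe, in untimed terms, a computation that must skip a letter every so often. Let $\Gamma$ be a finite nonempty alphabet.

\begin{definition}[Sieve]
A \emph{pattern} is a word over $\Gamma\cup\{\diamond\}$. A \emph{filling} of a pattern replaces each hole $\diamond$, independently, by a letter of $\Gamma$. A \emph{sieve} is a regular set $P$ of patterns whose hole-free factors have bounded length. The set of all fillings of its patterns is $\fil(P)$.
\end{definition}

Membership in a regular language can depend on every letter, so one sieve is not enough. We use two, and store the state of an automaton as the \emph{difference} of two vectors. Adding the same correction to both vectors preserves the difference. The next lemma chooses the correction so that each vector can be updated without reading some letter.

\begin{lemma}\label{lem:affine}
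Let $V\neq\{0\}$ be a finite vector space and $N=8|V|^{2|\Gamma|}$. Given maps $A_u:V\to V$ for $u\in\Gamma^N$, there is $c:\Gamma^N\to V$ with the following property. For all $v\in V$ and $u\in\Gamma^N$, there is a position $i$ such that $A_u(v)+c(u)$ is unchanged when the $i$-th letter of $u$ is replaced by any letter.
\end{lemma}

\begin{lemma}\label{lem:two}
Every regular language $K\subseteq\Gamma^*$ is a finite union of sets $\fil(P)\cap\fil(P')$, where $P$ and $P'$ are sieves.
\end{lemma}

To return to timed words, we let each letter of $\Gamma$ summarize a block of events in the context of the preceding block.

\begin{definition}[Block scheme]
Let $C\subseteq\Sigma^+$ be a regular set in which no word is a proper prefix of another. Every timed word factors uniquely into nonempty \emph{blocks} $B_1\cdots B_m$ such that $\mu(B_i)\in C$ for $i<m$ and no proper prefix of $\mu(B_m)$ is in $C$. The word is \emph{complete} if $m=0$ or $\mu(B_m)\in C$. A \emph{block scheme} consists of $C$ and a $\Gamma$-valued function $g$, which defines the \emph{trace}
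\[
\trace(\omega)=g(\varepsilon,B_1)\,g(B_1,B_2)\cdots g(B_{m-1},B_m).
\]
For $W\subseteq\Gamma^*$, let $T(W)=\trace^{-1}(W)$, and let $\Tc(W)$ be the set of complete words in $T(W)$.
\end{definition}

If $\omega'$ is complete and $\omega''$ is nonempty, the blocks of $\omega'\omega''$ are those of $\omega'$ followed by those of $\omega''$. Hence $\trace(\omega'\omega'')$ and $\trace(\omega')\trace(\omega'')$ can differ only at the first block of $\omega''$. For all $W,W'\subseteq\Gamma^*$, this gives
\begin{equation}\label{eq:cut}
\begin{aligned}
T(W\,\Gamma\,W')&=\Tc(W)\cdot T(\Gamma W'),\\
\Tc(W\,\Gamma\,W')&=\Tc(W)\cdot\Tc(\Gamma W').
\end{aligned}
\end{equation}
In other words, an expression may cut wherever a pattern has a hole.

\begin{lemma}\label{lem:transfer}
Suppose that $T(\{w\})$ and $\Tc(\{w\})$ are denoted by cTREs for every $w\in\Gamma^*$. Then, for every regular $K\subseteq\Gamma^*$, the language $T(K)$ is denoted by a finite disjunction $\bigvee_j(\varphi_j\wedge\psi_j)$, where all $\varphi_j$ and $\psi_j$ are built from those cTREs by $\cdot$, $\vee$ and $^*$.
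\end{lemma}

\section{Eliminating Renaming}\label{sc:elim}

\subsection{Bounded variability}

The \emph{type} of a timed word of length $n$ records its letters and the class $I_{ij}$ of each sum $t_i+\dots+t_j$. The words of one type form a \emph{cell}. Cells are the simple elementary languages of~\cite{Waga23}, truncated at $M$. As in~\cite[Lemma~3]{WAZ25}, a cell with $n\ge1$ is a conjunction of star-free TREs:
\begin{equation}\label{eq:cell}
\bigwedge_{1\le i\le j\le n}\underline{\sigma_1}\cdots\underline{\sigma_{i-1}}\,\tr{\underline{\sigma_i}\cdots\underline{\sigma_j}}_{I_{ij}}\,\underline{\sigma_{j+1}}\cdots\underline{\sigma_n}.
\end{equation}
On $k$-bounded words, a clock exceeds $M$ after $k(M+1)$ events without a reset. So blocks of this fixed length contain all the information that a run can use.

\begin{theorem}\label{thm:bv}
For every TA $\A$ and every $k\ge1$, one can compute a cTRE $\bigvee_j(\varphi_j\wedge\psi_j)$ that denotes $L(\A)\cap\BV_k$, where all $\varphi_j$ and $\psi_j$ are built from cells by $\cdot$, $\vee$ and $^*$. Its depth is at most $2$ and its constants are at most $M$. Consequently, a language of bounded variability is accepted by a TA if and only if it is denoted by a cTRE.
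\end{theorem}

\subsection{Observable resets}\label{sc:obs}

Without bounded variability, a clock can remain relevant for arbitrarily many events. We now end a block as soon as every clock has been reset in it. Blocks then have unbounded length, but some clock is never reset before the last event of a block. This allows an induction on the number of clocks. Since cTREs have no complement, the induction works with partitions rather than with single languages.

\begin{definition}[Expressible function]
A function from timed words to a finite set is \emph{expressible} if the preimage of each value is denoted by a cTRE with constants at most $M$. It is \emph{expressible on} a set if it agrees there with an expressible function.
\end{definition}

By $\wedge$ and $\vee$, any function of finitely many expressible functions is expressible. So is any function of $\mu(\omega)$ that is computed by a finite automaton.

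\begin{definition}[Stopping rule]
Let $Z$ be a set of timed words that is closed under appending events and has an expressible indicator function. Its \emph{stopping rule} $\tau$ maps $\omega$ to the length of its shortest prefix in $Z$, and to $\infty$ if $\omega\notin Z$. We write $\tau$ for $\tau(\omega)$ when $\omega$ is clear.
\end{definition}

\begin{lemma}\label{lem:stop}
If $f$ is expressible and $\tau$ is a stopping rule, then $f(\omega_{\le\tau})$, $f(\omega_{<\tau})$ and $f(\omega_{>\tau})$ are expressible functions of $\omega$. So is the outcome of comparing two stopping rules.
\end{lemma}

Suppose for now that each letter $\sigma$ resets a fixed set $\rho(\sigma)\subseteq X$. Then $\omega$ determines all clock values. The \emph{enriched letter} $\xi_j$ consists of $\sigma_j$ and the classes of all clocks at event $j$, taken before the resets of that event. Let $h$ be a morphism from words of enriched letters to a finite monoid. For a stopping rule $\tau$, put
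\[
H_\tau(\omega)=h(\xi_{\tau+1}\cdots\xi_n),
\]
which is $1$ if $\tau\ge n$. For $Y\subseteq X$, let $\Dom(\tau,Y)$ be the set of words in which no event with index $>\tau$ resets a clock outside $Y$. The next two lemmas are proved together.

\begin{lemma}\label{lem:segment}
Assume that Lemma~\ref{lem:product} holds for all clock sets smaller than $X$. Then, for every $Y\subsetneq X$ and every stopping rule $\tau$, the function $H_\tau$ is expressible on $\Dom(\tau,Y)$.
\end{lemma}

\begin{lemma}\label{lem:product}
For all $X$, $\rho:\Sigma\to2^X$ and $h$ as above, the function $\omega\mapsto h(\xi_1\cdots\xi_n)$ is expressible.
\end{lemma}

\begin{theorem}\label{thm:obs}
If $\A$ has observable resets, then $L(\A)$ and its complement are denoted by cTREs with constants at most $M$. They can be computed from $\A$, $\mathcal{D}$ and $\rho$. In particular, this holds for every event-recording automaton.
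\end{theorem}

\begin{remark}
Any TA acquires observable resets if each edge adds its reset set to its letter. Theorem~\ref{thm:obs} thus refines the translation of~\cite{ACM02}: the only renaming ever needed is one outermost projection $\Sigma\times2^X\to\Sigma$, whatever the locations and edges are.
\end{remark}

\subsection{Infinite behaviors}\label{sc:inf}

The B\"uchi counterpart of the timed Kleene theorem~\cite{ACM02} also uses renaming. Let $\psi^\infty$ denote the infinite concatenations of nonempty words of $\sem{\psi}$. An infinite word has no end at which two vectors could be compared, so a further argument is needed. We let two conjuncts factor the trace by a common rule that ignores the first letter of each factor. They then take turns in checking the factors.

\begin{theorem}\label{thm:inf}
For every TA with B\"uchi acceptance and every $k\ge1$, the set of accepted $k$-bounded infinite words is denoted by a finite disjunction of expressions $(\varphi_0\cdot\psi^\infty)\wedge(\varphi_1\cdot\psi^\infty)$, where $\varphi_0$, $\varphi_1$ and $\psi$ are cTREs.
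\end{theorem}

\section{Necessity of Nested Conjunction}\label{sc:lower}

A match of a TRE cannot measure two crossing factors. In $L_{\mathrm{pipe}}$, it therefore sees at most one job of each pair, although it may choose which one. We show that finitely many such matches cannot count the unbalanced pairs.

Let $\Theta=\{0,1\}^2$. A \emph{side} of $\Theta$ is a two-element subset obtained by fixing one coordinate. A language $K\subseteq\Theta^*$ is \emph{one-sided} if each of its words lies in a concatenation of sides that is contained in $K$. Let $\eta(u)\in\mathbb{Z}_3$ count the letters $01$ and $10$ in $u$.

\begin{lemma}\label{lem:square}
Given finitely many regular one-sided languages, there are $z,z'\in\Theta^*$ with $\eta(z)\ne\eta(z')$ such that $zv\in K\Leftrightarrow z'v\in K$ for each of these languages $K$ and all $v\in\Theta^*$.
\end{lemma}

\begin{theorem}\label{thm:lower}
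The language $L_{\mathrm{pipe}}$ has bounded variability and is accepted by a deterministic event-recording automaton with two clocks. It is not denoted by any cTRE of depth at most $1$, and it is not a Boolean combination of TRE languages. Both statements remain true if real constants are allowed.
\end{theorem}

Together with Theorem~\ref{thm:bv}, this solves Problem~\ref{prob:depth} for bounded variability: the depth needed is exactly $2$.

\section{Consequences for Synthesis}\label{sc:syn}

Following~\cite{WAZ25}, the \emph{length} of an expression is the number of nodes in its syntax tree, where each node carries one interval. For this purpose, we write conjunction as a binary operator. A \emph{minimal synthesizer} for the bound $M$ returns a shortest cTRE, with constants at most $M$, that accepts all positive and rejects all negative examples. Once the target is known to have an expression, the usual arguments of enumeration~\cite{Gold67} and counting~\cite{BEHW87} apply.

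\begin{corollary}\label{cor:syn}
Let $\A$ have constants at most $M$, and let it have observable resets or a language of bounded variability. Then there is a number $s$ such that every minimal synthesizer for $M$ behaves as follows on samples labeled by $L(\A)$.
\begin{enumerate}
\item It always has an answer, of length at most $s$.
\item There is a finite sample with rational delays such that, on every sample containing it, the answer denotes exactly $L(\A)$.
\item Let $\kappa=1+(|\Sigma|+5)(2M+2)^2$. Given at least $(s\ln\kappa+\ln(1/\delta))/\epsilon$ independent examples from any distribution, the answer has error at most $\epsilon$ with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}

\myparagraph{Scheduling models} In the EDF automaton of~\cite[Fig.~1]{WAZ25}, the arrival of a job resets the two clocks of its task, and no other event resets a clock. Theorem~\ref{thm:obs} therefore gives one cTRE for the whole automaton, for any integer values of its parameters. Theorem~\ref{thm:bv} also applies when resets are hidden. It covers every TA model of finitely many tasks with positive minimum interarrival times, a bounded queue, and a bounded number of events per job, because such a model emits boundedly many events per time unit.

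\section{Concluding Remarks}\label{sc:concl}

We proved that timed automata with observable resets, and timed automata of bounded variability, can be translated into timed regular expressions with conjunction and without renaming. In the second case, two levels of conjunction are necessary and sufficient. For these classes, a synthesizer loses no expressive power by staying within the observed alphabet, but it must allow nested conjunctions.

Our results concern expressiveness and do not give a practical translation. The correction of Lemma~\ref{lem:affine} is a table with $|\Gamma|^N$ entries, and Theorem~\ref{thm:obs} uses such tables at every level of its induction. The bound on $s$ obtained in this way is correspondingly large. We leave open how small the expressions can be, whether a fixed depth suffices for observable resets, and whether Theorem~\ref{thm:obs} extends to infinite words.

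\appendices
\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma~\ref{lem:affine}}
\begin{proof}
We use the symmetric Lov\'asz local lemma~\cite{AS}. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all the others except at most $d$. If $\mathrm{e}\,p\,(d+1)\le1$, then with positive probability none occurs.

Put $a=|V|^{|\Gamma|}$, so that $N=8a^2$ and $a\ge\max(2,|V|,|\Gamma|)$. Choose the values $c(u)$ independently and uniformly. For fixed $v$, the values $f_v(u)=A_u(v)+c(u)$ are then independent and uniform too. The \emph{$i$-th line through $u$} is the set of words that agree with $u$ outside position $i$. Let $E_{v,u}$ be the event that $f_v$ is constant on none of the $N$ lines through $u$.

These lines meet only in $u$. Given $c(u)$, the function $f_v$ is therefore constant on each of them independently, with probability $|V|^{1-|\Gamma|}\ge2/a$. Hence
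\[
\Pr(E_{v,u})\le(1-2/a)^N\le\mathrm{e}^{-16a}.
\]
The event $E_{v,u}$ is determined by the values of $c$ within Hamming distance $1$ of $u$. So it is mutually independent of the events $E_{v',u'}$ with $u'$ at distance greater than $2$ from $u$. The remaining events, including $E_{v,u}$ itself, number at most $|V|(N|\Gamma|)^2\le64a^7$. Finally,
\[
\mathrm{e}\cdot\mathrm{e}^{-16a}\cdot64a^7\le64\,\mathrm{e}^{1-9a}<1 .
\]
Thus some $c$ avoids all the events. It can be found by exhaustive search.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}
\begin{proof}
Take a complete deterministic automaton for $K$, with states $Q$, initial state $q_0$, accepting set $F$, and transitions written $q\cdot w$. Let $V=\mathbb{F}_2^Q$ have the basis $(\mathbf{e}_q)_{q\in Q}$. For $w\in\Gamma^*$, let $A_w$ be the linear map with $A_w(\mathbf{e}_q)=\mathbf{e}_{q\cdot w}$. Take $N$ and $c$ from Lemma~\ref{lem:affine}.

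Write $w=u_1\cdots u_mr$ with $|u_j|=N$ and $|r|<N$. Let $G_w:V\to V$ apply the maps $v\mapsto A_{u_j}(v)+c(u_j)$ for $j=1,\dots,m$ in this order, and then $A_r$. It is affine with linear part $A_w$, so
\[
G_w(\mathbf{e}_{q_0})-G_w(0)=\mathbf{e}_{q_0\cdot w}.
\]
With $K(v,v')=\{w:G_w(v)=v'\}$, it follows that
\[
K=\bigcup_{q\in F}\ \bigcup_{y\in V}K(\mathbf{e}_{q_0},\,y+\mathbf{e}_q)\cap K(0,y).
\]

It remains to find a sieve for $K(v,v')$. Form a graph on $V$. For each pattern $\pi$ of length $N$ with exactly one hole, draw an edge $x\to x'$ labeled $\pi$ if $A_u(x)+c(u)=x'$ for every filling $u$ of $\pi$. Let $P$ consist of the patterns $\pi_1\cdots\pi_mr$ such that $\pi_1,\dots,\pi_m$ label a path from $v$ to some $x$, the word $r\in\Gamma^*$ is shorter than $N$, and $A_r(x)=v'$.

The set $P$ is regular, and its hole-free factors are shorter than $2N$. The definition of the edges gives $\fil(P)\subseteq K(v,v')$. By Lemma~\ref{lem:affine}, for all $x\in V$ and $u\in\Gamma^N$, there is an edge from $x$ to $A_u(x)+c(u)$ whose label has $u$ as a filling. This gives the reverse inclusion.
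\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\begin{proof}
The map $T$ commutes with union and intersection. By Lemma~\ref{lem:two}, it suffices to build $T(\fil(P))$, for a sieve $P$, using only $\cdot$, $\vee$ and $^*$. Take a finite automaton for $P$ and a bound $b$ on the length of hole-free factors. Form a graph on its states and two new vertices $\mathit{in}$ and $\mathit{out}$. For each $w\in\Gamma^*$ with $|w|\le b$, add the following edges:
\begin{itemize}
\item $\mathit{in}\to\mathit{out}$ labeled $T(\{w\})$, if $w\in P$;
\item $\mathit{in}\to q$ labeled $\Tc(\{w\})$, if $w$ leads from an initial state to $q$;
\item $q\to q'$ labeled $\Tc(\Gamma w)$, if $\diamond w$ leads from $q$ to $q'$;
\item $q\to\mathit{out}$ labeled $T(\Gamma w)$, if $\diamond w$ leads from $q$ to an accepting state.
\end{itemize}
Each label is a finite union of the given languages. The paths from $\mathit{in}$ to $\mathit{out}$ spell exactly the patterns $w_0\diamond w_1\cdots\diamond w_r$ of $P$. By~\eqref{eq:cut}, the language along such a path is $T(w_0\Gamma w_1\cdots\Gamma w_r)$. Kleene's theorem completes the proof.
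\end{proof}

\subsection{Proof of Theorem~\ref{thm:bv}}
\begin{proof}
Let $\ell=k(M+1)$ and $C=\Sigma^\ell$. Let $g(B',B)$ be the type of $B'B$, so that $\Gamma$ is the finite set of types of length at most $2\ell$. The words in $T(\{w\})$ have length at most $\ell|w|$, and the type of a word determines the types of all its factors. Hence $T(\{w\})$ and $\Tc(\{w\})$ are computable finite unions of cells.

We construct a nondeterministic finite automaton over $\Gamma$ that accepts $\trace(\omega)$ if and only if $\omega\in L(\A)\cap\BV_k$. Any $k$ consecutive delays lie within two consecutive blocks, so their sum has its class recorded in the trace. Thus the automaton can check that $\omega\in\BV_k$.

It also guesses a run of $\A$, one block per letter. It stores the location and, for each clock, the number of events since its last reset or since the start, capped at $\ell$. Consider event $j$ and a clock last reset at event $i<j$, with $i=0$ if there was no reset. The clock has the value $t_{i+1}+\dots+t_j$. If $j-i\ge\ell$ and $\omega\in\BV_k$, this is at least $M+1$. If $j-i<\ell$, these delays lie in the current block and the preceding one, so the current letter gives the class. Hence every guard can be evaluated.

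Apply Lemma~\ref{lem:transfer} to the language of this automaton. By~\eqref{eq:cell}, the result has depth at most $2$ and constants at most $M$. The last assertion follows because every cTRE denotes a TA language~\cite{ACM02}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stop}}
\begin{proof}
We identify expressions with their languages. Let $Z$ define $\tau$, and let $\overline{Z}$ be its complement. The words of $Z$ with no proper prefix in $Z$ form the set $Z_{\min}=Z\wedge(\varepsilon\vee\overline{Z}\cdot\underline{\Sigma})$. For a value $s$, put $F_s=f^{-1}(s)$. The set on which $f(\omega_{\le\tau})=s$ is
\[
(Z_{\min}\wedge F_s)\cdot\underline{\Sigma}^*\ \vee\ (\overline{Z}\wedge F_s).
\]
For $f(\omega_{<\tau})$, replace the first $F_s$ by $F_s\cdot\underline{\Sigma}$, with $\varepsilon$ added if $f(\varepsilon)=s$. The set on which $f(\omega_{>\tau})=s$ is $Z_{\min}\cdot F_s$, with $\overline{Z}$ added if $f(\varepsilon)=s$. Finally, if $Z'$ defines $\tau'$, then $\tau'\le\tau$ holds exactly when $\omega\notin Z$ or $\omega_{\le\tau}\in Z'$.
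\end{proof}

\subsection{Proof of Lemma~\ref{lem:segment}}
\begin{proof}
Let $\last(\omega)=\xi_n$, with a dummy value for $\omega=\varepsilon$. This function is expressible. Indeed, let $\Sigma_x$ be the set of letters that reset $x$. Then $x$ is in class $I$ at the last event exactly for the words of
\[
(\varepsilon\vee\underline{\Sigma}^*\cdot\underline{\Sigma_x})\cdot\tr{(\underline{\Sigma\setminus\Sigma_x})^*\cdot\underline{\Sigma}}_I .
\]
By Lemma~\ref{lem:stop}, the letter $\xi_\tau=\last(\omega_{\le\tau})$ is expressible on the words with $0<\tau<\infty$. Both $\xi_j$ and the condition $\tau\le j$ depend only on $\omega_{\le j}$. Hence, for stopping rules $\tau$ and $\tau'$, the value $H_\tau(\omega_{<\tau'})$ is the product of the $h(\xi_j)$ over the events $j$ of $\omega$ with $\tau<j<\tau'$.

We use induction on $|Y|$, for all stopping rules at once. Call the clocks in $X\setminus Y$ \emph{outer}.

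\emph{Step 1: constant outer classes.} We first show that $H_\tau$ is expressible on the set of words of $\Dom(\tau,Y)$ in which each outer clock has the same class at all events with index $>\tau$.

Let $\tau'\ge\tau$ be the least index such that the events $\tau+1,\dots,\tau'$ together reset all clocks of $Y$, and $\infty$ if there is none. This is a stopping rule: its defining set requires $\tau<\infty$ and a regular property of $\mu(\omega_{>\tau})$ that persists under extension. We have
\[
H_\tau(\omega)=H_\tau(\omega_{<\tau'})\cdot h(\xi_{\tau'})\cdot H_{\tau'}(\omega),
\]
where the middle factor is omitted unless $\tau<\tau'<\infty$. The middle factor is expressible, and we treat the other two in turn.

If $Y=\emptyset$, then $\tau'=\tau$ and the first factor is $1$. Otherwise, some $y\in Y$ is not reset strictly between $\tau$ and $\tau'$. By Lemma~\ref{lem:stop}, the first such $y$ in a fixed order is an expressible function of $\omega$. For this $y$, the word $\omega_{<\tau'}$ lies in $\Dom(\tau,Y\setminus\{y\})$. The induction hypothesis and Lemma~\ref{lem:stop} give the first factor, by a case distinction on $y$.

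For the third factor, consider an event $j>\tau'$. Each clock of $Y$ was last reset after event $\tau$. So it has the same value as at the corresponding event of $\omega_{>\tau}$, read as a word on its own. Fix the constant classes of the outer clocks. Then a finite automaton computes $H_{\tau'}(\omega)$ from the enriched letters of $\omega_{>\tau}$ for the clock set $Y$. It waits until all clocks of $Y$ have been reset. It then completes each further letter with the fixed outer classes, and multiplies the images under $h$.

Since $|Y|<|X|$, Lemma~\ref{lem:product} applies to the transition monoid of this automaton. Its output is therefore an expressible function of $\omega_{>\tau}$, and hence of $\omega$. The outer classes can be read from $\last(\omega)$; if there is no event after $\tau$, they do not matter. This completes Step~1.

\emph{Step 2: the general case.} Let $w_j$ be the sum of the class numbers of the outer clocks at event $j$. Then $0\le w_j\le b$, where $b=|X|(2M+1)$. For $0\le c\le b+1$, let $Z_c$ consist of the words with $\tau<n$ in which $w_n\ge c$ or some event with index $>\tau$ resets an outer clock. Its indicator is expressible. It is closed under appending events, because $w_{n+1}\ge w_n$ whenever event $n$ resets no outer clock. Let $\tau_c$ be its stopping rule.

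Let $\omega\in\Dom(\tau,Y)$. Then $\tau_c$ is the first $j>\tau$ with $w_j\ge c$, and $\tau_0\le\dots\le\tau_{b+1}=\infty$. On the events with index $>\tau$, the class of each outer clock is nondecreasing. The events with $\tau_c\le j<\tau_{c+1}$ all have $w_j=c$, so they agree on every outer class. Now
\[
H_\tau(\omega)=\prod_{c\,:\ \tau_c<\tau_{c+1}}h(\xi_{\tau_c})\cdot H_{\tau_c}(\omega_{<\tau_{c+1}}),
\]
with the factors in increasing order of $c$. Each word $\omega_{<\tau_{c+1}}$ lies in the set treated in Step~1 for the rule $\tau_c$. There are at most $b+1$ factors, so Lemma~\ref{lem:stop} finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:product}}
\begin{proof}
We use induction on $|X|$. If $X=\emptyset$, a finite automaton computes the function from $\mu(\omega)$. Otherwise, the induction hypothesis makes Lemma~\ref{lem:segment} available.

Let $C$ be the set of words over $\Sigma$ that reset every clock, while no proper prefix does. Let $\Gamma$ be the target monoid of $h$, viewed as an alphabet. Let $g(B',B)$ be the image under $h$ of the last $|B|$ enriched letters of the word $B'B$.

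Let $\omega$ have the blocks $B_1\cdots B_m$. For $i\ge2$, the block $B_{i-1}$ resets every clock. So the clock values during $B_i$ are the same in $\omega$ as in $B_{i-1}B_i$. Hence the $i$-th letter of $\trace(\omega)$ is the image under $h$ of the enriched letters of $\omega$ in block $i$, and this is also true for $i=1$. Therefore $h(\xi_1\cdots\xi_n)$ is the product of the letters of $\trace(\omega)$, and the preimage of each value is $T(K)$ for a regular $K$.

It remains to check the hypothesis of Lemma~\ref{lem:transfer}. Let $\theta_i$ be the length of the prefix of $\mu(\omega)$ in $C^i$, and $\infty$ if there is none. These are stopping rules, and $\theta_0=0$. For $i\le m$, the $i$-th letter of the trace is
\[
H_{\theta_{i-1}}(\omega_{<\theta_i})\cdot h(\xi_{\theta_i}),
\]
where the second factor is omitted if $\theta_i=\infty$. Some clock $x$ is not reset strictly between $\theta_{i-1}$ and $\theta_i$. For fixed $i$, a finite automaton can select such an $x$ from $\mu(\omega)$. Then $\omega_{<\theta_i}\in\Dom(\theta_{i-1},X\setminus\{x\})$. By Lemmas~\ref{lem:stop} and~\ref{lem:segment}, the $i$-th letter is expressible on the words with at least $i$ blocks.

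Having exactly $|w|$ blocks and being complete are regular properties of $\mu(\omega)$. So $T(\{w\})$ and $\Tc(\{w\})$ are finite conjunctions of cTREs with constants at most $M$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:obs}}
\begin{proof}
Suppose first that each letter resets a fixed set of clocks. The enriched letters decide all guards, so $\A$ acts as a nondeterministic finite automaton on $\xi_1\cdots\xi_n$. Apply Lemma~\ref{lem:product} to its transition monoid. Both $L(\A)$ and its complement are finite unions of preimages.

In general, let $\Sigma'$ consist of the pairs $(d,\sigma)$, where $d$ is a state of $\mathcal{D}$. Obtain $\A'$ by replacing each $\sigma$-edge with reset set $R$ by one copy labeled $(d,\sigma)$ for each $d$ with $\rho(d,\sigma)=R$. The first case applies to $\A'$. Let $\omega^d$ be $\omega$ with each event annotated by the state of $\mathcal{D}$ just before it, when $\mathcal{D}$ starts in $d$. By Definition~\ref{def:obs}, we have $\omega\in L(\A)$ if and only if $\omega^{d_0}\in L(\A')$, where $d_0$ is the initial state.

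For each cTRE $\varphi$ over $\Sigma'$, we define a cTRE $\varphi[d,d']$ over $\Sigma$. It denotes the words $\omega$ such that $\omega^d\in\sem{\varphi}$ and $\mu(\omega)$ leads $\mathcal{D}$ from $d$ to $d'$. The atoms are immediate. The operation commutes with $\vee$ and $\tr{\cdot}_I$. It also commutes with $\wedge$, since $\omega$ and $d$ determine the annotation. For concatenation, take
\[
(\varphi\cdot\psi)[d,d']=\bigvee\nolimits_{d''}\varphi[d,d'']\cdot\psi[d'',d'].
\]
For $\varphi^*$, apply Kleene's theorem to the graph whose edge $d\to d'$ is labeled $\varphi[d,d']$.

If $\varphi$ denotes $L(\A')$, then $\bigvee_{d'}\varphi[d_0,d']$ denotes $L(\A)$, and likewise for the complements. Every construction used is effective.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inf}}
\begin{proof}
Use the block scheme from the proof of Theorem~\ref{thm:bv}, and extend $\trace$ and $T$ to infinite words. Let the simulation in that proof also record whether an accepting location was visited in the current block. This gives a B\"uchi automaton over $\Gamma$, with a language $K$ such that $T(K)$ is the set to be expressed.

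We use two standard facts~\cite{PP04}. First, there is a morphism $\alpha$ from $\Gamma^+$ onto a finite semigroup $S$ such that membership of $u_1u_2\cdots$ in $K$ depends only on the sequence $\alpha(u_1),\alpha(u_2),\dots$. Second, every infinite word has a factorization $v_0v_1v_2\cdots$ in which all $\alpha(v_j)$ with $j\ge1$ equal one idempotent.

For each idempotent $e$, fix a word $y_e$ with $\alpha(y_e)=e$. Let $P_e$ consist of the words in $\Gamma^*\alpha^{-1}(e)$ that have no proper prefix in this set. A \emph{piece} is a word of $\Gamma P_e$. No piece is a proper prefix of another, so factorizations into pieces are unique. Every piece $\pi$ satisfies $\alpha(\pi)e=\alpha(\pi)$. Call $\pi$ \emph{good} if $e\,\alpha(\pi)$ is invertible in the monoid $eSe$, and let $G_e$ be the set of good pieces. For $i\in\{0,1\}$, let $U_{e,i}$ consist of the products $u$ of $m\ge1$ pieces such that $m\equiv i\pmod2$ and $u\,y_e^\infty\in K$. All these sets are regular. We claim that
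\begin{equation}\label{eq:inf}
K=\bigcup_e\ \bigcap_{i=0,1}U_{e,i}\,(\Gamma P_eG_e)^\infty .
\end{equation}

We first show that, if $u$ is a nonempty product of pieces and $\pi_1,\pi_2,\dots$ are good, then
\begin{equation}\label{eq:tail}
u\pi_1\pi_2\cdots\in K\iff u\,y_e^\infty\in K .
\end{equation}
Inserting $y_e$ after $u$ and after each $\pi_j$ does not change membership. It gives $u(y_e\pi_1)(y_e\pi_2)\cdots$, where the bracketed factors have values in the finite group of units of $eSe$. Some value occurs infinitely often among their partial products. So this word has the form $uvv_1v_2\cdots$, with $\alpha(v)$ in the group and $\alpha(v_j)=e$ for all $j$. Let $r$ be the order of $\alpha(v)$. Replacing each $v_j$ by $v^r$ gives $uv^\infty=u(v^r)^\infty$. Replacing each $v^r$ in the latter by $y_e$ gives $u\,y_e^\infty$. This proves~\eqref{eq:tail}.

Let $w$ lie in the right-hand side of~\eqref{eq:inf}, with a prefix of $m_i$ pieces in $U_{e,i}$ for $i=0,1$. The pieces numbered $m_i+2,m_i+4,\dots$ are good. Since $m_0$ is even and $m_1$ is odd, all pieces after the first $\max(m_0,m_1)$ are good. Applying~\eqref{eq:tail} to the longer prefix gives $w\in K$.

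Conversely, let $w=v_0v_1\cdots\in K$, with $\alpha(v_j)=e$ idempotent for $j\ge1$. Factors of value $e$ occur arbitrarily late, so $w$ is an infinite product of pieces. Each sufficiently late piece $\pi$ is preceded by a word $y$ of value $e$ such that $y\pi$ is a factor of some $v_1\cdots v_j$. Put $z=e\,\alpha(\pi)\in eSe$. Then $e=azb$, where $a$ and $b$ are in $S$ or absent, and so $e=(eae)\,z\,(ebe)$. In a finite monoid, every factor of the identity is invertible. Hence $\pi$ is good. By~\eqref{eq:tail}, every sufficiently long prefix made of pieces lies in $U_{e,0}$ or $U_{e,1}$, according to parity. This proves~\eqref{eq:inf}.

The argument for~\eqref{eq:cut}, applied at infinitely many cuts, gives $T(U(\Gamma W)^\infty)=\Tc(U)\cdot\Tc(\Gamma W)^\infty$. For every regular $W'$, the set $\Tc(W')$ is denoted by the conjunction of $(\underline{\Sigma}^\ell)^*$ with the cTRE for $T(W')$ from Lemma~\ref{lem:transfer}. Applying $T$ to~\eqref{eq:inf} now yields the stated form.
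\end{proof}

\subsection{Proof of Lemma~\ref{lem:square}}
\begin{proof}
For each given $K$, consider the sequences of sides whose concatenation is contained in $K$. They form a regular language, since an automaton for the complement can guess a word outside $K$. In an automaton for these sequences, replace each transition by two, labeled with the elements of its side. As $K$ is one-sided, the result accepts $K$.

Take the disjoint union of these automata, and let $R_u$ be its transition relation on $u\in\Theta^*$. Every side contains one of $00,11$ and one of $01,10$, so
\[
R_{00}\cup R_{11}=R_{01}\cup R_{10}.
\]
It suffices to find $z,z'$ with $R_z=R_{z'}$ and $\eta(z)\neq\eta(z')$. Suppose there are none. Then $\eta$ induces a morphism, also written $\eta$, from the finite monoid $S=\{R_u:u\in\Theta^*\}$ to $\mathbb{Z}_3$.

Choose an idempotent $e\in S$ for which $H=eSe$ is smallest. Then $e$ is the only idempotent of $H$, so $H$ is a group. Put $h_\gamma=eR_\gamma e$ for $\gamma\in\Theta$. Then $\eta(h_\gamma)=\eta(\gamma)$ and
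\begin{equation}\label{eq:square}
h_{00}\cup h_{11}=h_{01}\cup h_{10}.
\end{equation}

We represent $H$ by permutations, in the manner of~\cite{MP69}. Write $pg$ and $cg$ for the images of a state $p$ and a set $c$ under a relation $g$. Let $\mathcal{C}=\{pe:(p,p)\in e\}$. If $(p,p)\in e$ and $g\in H$ has the group inverse $g^{-1}$, there is $q$ with $(p,q)\in g$ and $(q,p)\in g^{-1}$. Then $(q,q)\in e$ and $(pe)g=pg=qe$. So $H$ acts on $\mathcal{C}$.

This action is faithful. Since $e=e^n$ for all $n\ge1$, each pair $(r,r')\in e$ is joined by an $e$-path that repeats an interior state $p$. Then $(r,p)$, $(p,p)$ and $(p,r')$ are in $e$. Thus $re$ is a union of members of $\mathcal{C}$, and the action of $g$ on $\mathcal{C}$ determines $rg=(re)g$.

Fix $c=pe$ with $(p,p)\in e$, and a corner $\gamma$ of the square $\Theta$. By~\eqref{eq:square}, we have $(p,p)\in g$, where $g=h_{\gamma'}h_\gamma^{-1}$ for one of the two neighbors $\gamma'$ of $\gamma$. Hence $c\subseteq cg\subseteq cg^2\subseteq\cdots$. Since $g$ has finite order, $c=cg$, that is, $ch_\gamma=ch_{\gamma'}$. So, under the map $\gamma\mapsto ch_\gamma$, every corner has the same value as one of its neighbors. A map on a square with this property is constant on two opposite sides.

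Put $a=h_{10}h_{00}^{-1}$, $b=h_{01}h_{00}^{-1}$ and $d=h_{11}h_{00}^{-1}$. We have shown that each $c\in\mathcal{C}$ satisfies
\[
(ca=c\text{ and }cd=cb)\quad\text{or}\quad(cb=c\text{ and }cd=ca).
\]
If $ca=c$, either alternative gives $cd=cb=cab$. If $ca\ne c$, then $cd=ca$. In this case $ca$ is also moved by $a$, so it is fixed by $b$, and again $cd=cab$. Therefore $d=ab$. But $\eta(d)=0$ and $\eta(ab)=2$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Any five consecutive events of~\eqref{eq:pipe} include two releases, so $L_{\mathrm{pipe}}\subseteq\BV_5$. The automaton resets $x_i$ at $a_i$. It requires $x_{3-i}\ge1$ at each $a_i$ except the very first event, tests whether $x_i>2$ at $b_i$, and keeps the count in its locations.

Suppose that $\varphi$ has depth at most $1$ and denotes $L_{\mathrm{pipe}}$. Let $E$ consist of $0$ and the constants of $\varphi$, which may be real.

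\emph{Encoding.} Choose $p\in(1,2)$ such that no number $|jp+d|$, with $j\ge1$ an integer and $d\in\{-2,0,2\}$, lies in $E$. Only countably many $p$ are excluded. These numbers tend to infinity with $j$, so for some $\delta>0$ all of them are at distance more than $2\delta$ from $E$. View $u\in\Theta^m$, $m\ge1$, as bits $u_1\cdots u_{2m}$. Let $\enc(u)$ be the timed word with
\[
s_i=ip,\qquad f_i=ip+2+(2u_i-1)\delta .
\]
Its events are ordered as in~\eqref{eq:pipe}, and it is in $L_{\mathrm{pipe}}$ if and only if $\eta(u)=0$.

We specify a factor by its two endpoints among $s_0=0$ and the events $s_i,f_i$. Let $J_i$ be the factor from $s_i$ to $f_i$. The factors $J_i$ and $J_{i+1}$ \emph{cross}: they overlap, and neither contains the other. The duration of $J_i$ depends only on $u_i$. The duration of every other nonempty factor is within $2\delta$ of a number $|jp+d|$ that does not depend on the bits. So no interval of $\varphi$ can detect a change in it.

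A \emph{match} is a tree that witnesses membership in an expression. Each of its nodes carries a subexpression and a factor, and the children of a conjunction share its factor. The preceding paragraph gives the following.
\begin{itemize}
\item[$(*)$] A match of $\enc(u)$, or of $\enc(u)_{>1}$, by a subexpression of $\varphi$ remains valid under any change of those bits $u_i$ for which $J_i$ is the factor of no node.
\end{itemize}

\emph{Subexpressions without conjunction.} For each such subexpression $\psi$ of $\varphi$ and each $o\in\{0,1\}$, let
\[
K_{\psi,o}=\{u\in\Theta^+:\enc(u)_{>o}\in\sem{\psi}\}.
\]
All encodings are words over one finite set $\Delta$ of events with positive delays. The words of $\Delta^*$ with duration in a given interval form a finite or cofinite set. By induction, $\sem{\psi}\cap\Delta^*$ is regular. A finite transducer computes $u\mapsto\enc(u)_{>o}$, so $K_{\psi,o}$ is regular.

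No two factors in a match of $\psi$ cross. For each $j$, the match therefore omits $J_{2j-1}$ or $J_{2j}$, and by $(*)$ the language $K_{\psi,o}$ is one-sided. Take $z,z'$ from Lemma~\ref{lem:square} for all these languages. Choose $v\in\Theta^+$ with $\eta(zv)=0$, so long that both $\enc(zv)_{>1}$ and $\enc(z'v)_{>1}$ last longer than $\max E$. Then $\enc(zv)\in L_{\mathrm{pipe}}$ and $\enc(z'v)\notin L_{\mathrm{pipe}}$.

\emph{The upper part of a match.} Fix a match of $\enc(zv)$ by $\varphi$. Call a node \emph{upper} if no conjunction lies strictly above it. The upper nodes form a tree whose factors do not cross and whose leaves partition the word. Call the endpoints of these factors \emph{cuts}.

Suppose that a cut lies strictly inside some $J_i$. If $J_i$ is the factor of an upper node, replace $i$ by a neighboring index; the new $J_i$ crosses the old one. So we may assume that $J_i$ is not the factor of an upper node and has a cut strictly inside. Every other node has its factor within that of an upper leaf, so it has no cut strictly inside. Hence $J_i$ is the factor of no node. By $(*)$, flipping bit $i$ preserves the match. But it changes $\eta$ by $\pm1$, a contradiction.

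The only points not strictly inside any $J_i$ are $s_0$, $s_1$ and the last event. So each upper factor is empty, is the first event, or is $\enc(zv)_{>o}$ for some $o\in\{0,1\}$. Exactly one upper leaf has a factor of the last kind. That factor has several events, so the leaf is a conjunction, and its conjuncts are TREs.

Now replace $zv$ by $z'v$. The first event is unchanged. The long factors still last longer than $\max E$, so all time restrictions at upper nodes remain true. The conjuncts of the long leaf still match, by the choice of $z$ and $z'$. Thus $\enc(z'v)\in\sem{\varphi}$, a contradiction.

For a Boolean combination of TREs, define $E$, $\enc$, $z$, $z'$ and $v$ from these TREs in the same way. None of them distinguishes $\enc(zv)$ from $\enc(z'v)$, so the combination is not $L_{\mathrm{pipe}}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:syn}}
\begin{proof}
Let $s$ be the length of a cTRE for $L(\A)$ given by Theorem~\ref{thm:bv} or Theorem~\ref{thm:obs}. This expression is consistent with every sample, which proves~1).

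A node has one of $|\Sigma|+5$ symbols and one of at most $(2M+2)^2$ intervals. So there are at most $\kappa^s$ expressions of length at most $s$. Each denotes a union of cells, as does $L(\A)$, and every nonempty cell contains a word with rational delays. For each of these expressions that does not denote $L(\A)$, choose a rational word on which it errs. These words form the sample in~2).

A fixed expression with error greater than $\epsilon$ is consistent with $n$ independent examples with probability at most $\mathrm{e}^{-\epsilon n}$. A union bound over $\kappa^s$ expressions gives~3).
\end{proof}

\end{document}
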